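# Dimension-Free Smoothing from Layerwise Moreau Oracles Takes Nearly One Pass per Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

One forward and one backward pass give the gradient of a smooth program. We ask how many passes give the gradient of a smoothing of a nonsmooth program. The program has $\tau$ layers, each $1$-Lipschitz and accessed through exact Moreau oracles. The number and the size of the oracle calls are bounded independently of the width. The goal is to approximate the program uniformly within $\delta$ by a function with a $(K/\delta)$-Lipschitz gradient, for some $K\ge1$.

We prove that this requires $\Omega(\tau/\log^2(2K))$ passes when the bias of the computed gradient is at most a small multiple of $1/\log(2K)$. Without bias, $N$ passes force $K$ to be exponential in $\tau/N$, once this ratio exceeds an absolute constant. Conversely, an exact chain rule attains $K=1$ with gradient error $\varepsilon$ in $O(\tau\log(2\tau/\varepsilon))$ passes. It uses augmented Moreau oracles with a negative weight, which the lower bound also allows.

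## Introduction

The objects of this paper are programs
$$
f(x_0)=x_\tau\in\mathbb R,\qquad x_t=\varphi_t(x_{t-1})\quad\text{for } t=1,\dots,\tau, \tag{1}
$$
whose layers $\varphi_t:\mathbb R^{d_{t-1}}\to\mathbb R^{d_t}$ are $1$-Lipschitz. The layers need not be smooth or convex. We call $\tau$ the depth and $d=\max_t d_t$ the width.

Roulet and Harchaoui (2020) proposed to back-propagate Moreau gradients of the layers in place of gradient-vector products. The aim is a smooth substitute for $\nabla f$, computed along the same lines as a gradient. They derive an approximate chain rule that uses one pass. They do not show that its output is close to the gradient of a smooth approximation of $f$.

There is a natural benchmark for such a rule. The Moreau envelope approximates a convex $1$-Lipschitz function within $\delta$ and has an $O(1/\delta)$-Lipschitz gradient, in every dimension. The double envelope of Lasry and Lions (1986) does the same without convexity. Can Moreau oracles for the layers deliver this quality of smoothing, and in how many passes?

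We answer both questions up to logarithms, for methods whose calls are bounded in number and size and whose output has a small bias. The benchmark can be met, but the number of passes must be nearly proportional to the depth. An unbiased method with a constant number of passes has a smoothness constant exponential in the depth. This remains true if it solves every layerwise subproblem globally, tunes its parameters adaptively and uses randomness. Measured in passes, the cheap gradient principle (Baur and Strassen, 1983) therefore has no counterpart for Moreau smoothing in this oracle model.

The lower bound is the main result. Its hard programs are piecewise linear, built from linear maps, element-wise activations and max-pooling.

**Related work.** The closest lower bound is due to Kornowski and Shamir (2021). They show that a translation-invariant smoother making polynomially many local queries to $f$, within distance $O(\delta)$, has smoothness $\tilde\Omega(\sqrt d/\delta)$. Randomized smoothing matches this bound (Duchi et al., 2012). We adapt their definition of a smoother. We also use their idea of exhibiting a path along which $f$ increases although the computed gradients show no increase. Their bound does not carry over to Moreau oracles, which are nonlocal: Theorem 1.3 below removes the dependence on $d$.

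Jordan et al. (2023) and Kornowski (2026) prove lower bounds for deterministic black-box smoothing. Jordan et al. also smooth ReLU networks neuron by neuron. These works do not bound the number of passes. Our counting of passes is a form of pointer chasing (Papadimitriou and Sipser, 1984; Nisan and Wigderson, 1993).

The upper bound rests on known ideas. Azagra et al. (2021) represent a Lipschitz map as a partial gradient of a smooth function on a product space. Our formula for that function is a Lasry–Lions envelope written with the function of Fitzpatrick (1988). For element-wise activations, the updates we use are those of dual propagation (Høier et al., 2023).

**Notations.** Norms are Euclidean and $[M]=\{1,\dots,M\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $\operatorname{env}(h)(x)=\min_y\{h(y)+\|y-x\|^2/2\}$.

## 1 Differentiable Programs for Smoothing

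### 1.1 Oracles and Passes

**Moreau oracles.** A *call* to layer $t$ is a triple $(u,\lambda,\kappa)$ with $\kappa>-1$. It returns all global minimizers $y$ of
$$
\lambda^\top\varphi_t(y)+\frac12\|y-u\|^2+\frac\kappa2\|\varphi_t(y)-\varphi_t(u)\|^2, \tag{2}
$$
the values $\varphi_t(y)$, and the germ of $\varphi_t$ at $u$. The germ includes $\varphi_t(u)$ and any generalized derivatives at $u$. Minimizers exist because (2) is coercive.

For $\kappa=0$, the vector $u-y$ is the Moreau gradient of Roulet and Harchaoui. For $\kappa>0$ it is their augmented Moreau gradient. We also allow negative $\kappa$.

**Passes.** A *sweep* is a sequence of calls whose layer indices are nondecreasing, or nonincreasing. A sweep may call the same layer many times.

An *$N$-pass method* with budget $(Q,r,B)$ receives $x_0$ and the states $x_1,\dots,x_\tau$. It makes at most $Q$ calls, which form at most $2N$ sweeps. Each call to layer $t$ satisfies
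$$
\|u-x_{t-1}\|\le r,\qquad \|\lambda\|\le r .
$$
It then outputs a vector $g$ with $\|g\|\le B$. The method may be adaptive and randomized. Its memory and its computation between calls are unlimited.

**Definition 1.1.** A method is a *$(\delta,L,\varepsilon)$-smoother* for a class of programs if each program of the class admits an $L$-smooth function $G$ such that, for every $x_0$,
$$
|G(x_0)-f(x_0)|\le\delta,\qquad \|\mathbb E\,g-\nabla G(x_0)\|\le\varepsilon .
$$
It is *dimension-free* if the same parameters and budget work for all programs of depth $\tau$, whatever their width.

The method is free to choose $G$. The scale-invariant measure of its quality is $L\delta$, which cannot be below $1/2$ (Lemma A.1).

### 1.2 Main Results

**Theorem 1.2.** *Let $k,N\ge1$ and $R\ge2$ be integers with $\tau\ge14kNR$, and let*
$$
\varepsilon\le\frac{(1+1/R)^{-k/2}}{16k}.
$$
*For every $\delta>0$ and every budget $(Q,r,B)$, there is a finite family of piecewise linear programs of depth $\tau$ on which every $N$-pass $(\delta,L,\varepsilon)$-smoother with that budget satisfies*
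$$
L\delta\ \ge\ \frac1{32k}\Big(\frac{2R}{R+1}\Big)^k .
$$
*The width of these programs is polynomial in $2^k$, $\tau$, $Q$, $B$ and $r/\delta$.*

**Theorem 1.3.** *Let $\delta>0$ and $\nu,\varepsilon\in(0,1]$. There is a deterministic dimension-free $(\delta,L,\varepsilon)$-smoother with*
$$
L\delta=\frac{1+\nu}2,\qquad N=O\Big(\frac\tau\nu\log\frac{2\tau}{\nu\varepsilon}\Big).
$$
*It uses calls with $\kappa\in(-1,0)$. Its budget is $Q=\operatorname{poly}(\tau/(\nu\varepsilon))$, $r=O(\delta\sqrt{\tau/\nu})$ and $B=3$.*

**Corollary 1.4.** *Consider dimension-free $(\delta,L,\varepsilon)$-smoothers for depth $\tau$.*

1. *Let $K\ge1$, $k=\max\{22,\lceil2\log_2K\rceil\}$ and $0<\varepsilon\le1/(27k)$. The least number of passes $N^*$ that achieves $L\delta\le K$ satisfies*
$$
\frac{\tau}{14k^2}<N^*\le O\Big(\tau\log\frac{2\tau}\varepsilon\Big).
$$
2. *Let $k=\lfloor\tau/(28N)\rfloor\ge1$ and $\varepsilon\le(2/3)^{k/2}/(16k)$, for instance $\varepsilon=0$. Every $N$-pass smoother has $L\delta\ge(4/3)^k/(32k)$.*

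*Proof.* For the first claim, suppose $\tau\ge14k^2N$ and take $R=k$ in Theorem 1.2. Since $(1+1/k)^k\le e$, the condition on $\varepsilon$ holds and $L\delta\ge2^k/(87k)$. For $k\ge22$ this exceeds $2^{k/2}\ge K$. The upper bound is Theorem 1.3 with $\nu=1$. The second claim is Theorem 1.2 with $R=2$. ∎

Section 2 proves Theorem 1.3 and Section 3 proves Theorem 1.2. They can be read independently.

## 2 Chain Rules

### 2.1 A Single Layer

Call $\psi(x,\lambda)$ a *Moreau form* of a map $\varphi$, with modulus $\theta$, if $\psi$ is $\theta$-smooth jointly in $(x,\lambda)$ and
$$
\psi(x,0)=0,\qquad\nabla_\lambda\psi(x,0)=\varphi(x).
$$
Expanding around $(x,0)$ gives
$$
|\psi(x,\lambda)-\lambda^\top\varphi(x)|\le\theta\|\lambda\|^2/2 . \tag{3}
$$
A form plays the role of $\operatorname{env}(\lambda^\top\varphi)(x)$, but it is smooth in both arguments.

**Lemma 2.1.** *Let $\varphi=\theta\varphi^\circ$, where $\varphi^\circ$ is $1$-Lipschitz and $0<\theta<1$. Define*
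$$
D(u,v)=\max_y\big\{\|v-\varphi(y)\|^2-\|u-y\|^2\big\},
$$
$$
\psi(x,\lambda)=\max_{u,v}\Big\{\lambda^\top v-\frac12\|u-x\|^2-\frac14D(u,v)\Big\}-\frac12\|\lambda\|^2. \tag{4}
$$
*Then $\psi$ is a Moreau form of $\varphi$ with modulus $1$. Its gradient can be computed within $\zeta$ using $O(1+\|\lambda\|^2(1-\theta)^{-2}\zeta^{-2})$ calls to $\varphi^\circ$. These calls have base points within $2\|\lambda\|$ of $x$ and multipliers of norm at most $4\|\lambda\|$.*

*Proof.* Write $w=(u,v)$ and $p=(x,\lambda)$. The function $h(w)=(D(u,v)+\|u\|^2-\|v\|^2)/4$ is finite and is a supremum of affine functions, so it is convex. Expanding (4) gives
$$
\psi(p)=\max_w\{p^\top w-\|w\|^2/4-h(w)\}-\|p\|^2/2 .
$$
This problem is $1/2$-strongly concave. Hence $\nabla\psi(p)=w(p)-p$, where the maximizer satisfies $p-w(p)/2\in\partial h(w(p))$. Monotonicity of $\partial h$ gives $\|\Delta w\|^2\le2\Delta w^\top\Delta p$ for any two points. This says that $\|\Delta w-\Delta p\|\le\|\Delta p\|$, so $\psi$ is $1$-smooth.

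Taking $y=u$ shows that $D\ge0$. The Lipschitz property gives $D(x,\varphi(x))=0$. Therefore $\psi(x,0)=0$ and $w(x,0)=(x,\varphi(x))$, which proves the first claim.

The maximizer in (4) lies within $2\|\lambda\|$ of $(x,\varphi(x))$. On that ball, $\|v-\varphi(u)\|\le4\|\lambda\|$. The call $(u,\theta(v-\varphi(u)),-\theta^2)$ to $\varphi^\circ$ returns a maximizer $y$ in the definition of $D$. It provides the supergradient
$$
\big(x-u-(y-u)/2,\ \ \lambda-(v-\varphi(y))/2\big).
$$
Since $D\ge0$, we have $\|y-u\|\le\|v-\varphi(y)\|\le4\|\lambda\|+\theta\|y-u\|$. The supergradients are thus bounded by $H=O(\|\lambda\|/(1-\theta))$.

For a $\mu$-strongly concave function, $T$ projected supergradient steps with weighted averaging leave a gap of at most $2H^2/(\mu(T+1))$ (Lacoste-Julien et al., 2012). The distance to the maximizer is then $O(H/\sqrt T)$. ∎

**Closed forms.** Standard layers need no inner optimization. The affine map $Wx+b$ has the form $\lambda^\top(Wx+b)$, with modulus $\|W\|$. An element-wise $\theta$-Lipschitz activation $\sigma$ with primitive $S$ has the form $\frac12\sum_i[S(x_i+\lambda_i)-S(x_i-\lambda_i)]$. Its gradient is
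$$
\Big(\frac{\sigma(x+\lambda)-\sigma(x-\lambda)}2,\ \frac{\sigma(x+\lambda)+\sigma(x-\lambda)}2\Big),
$$
which is $\theta$-Lipschitz by the parallelogram identity. These are the updates of Høier et al. (2023).

### 2.2 Sequence of Compositions

Moreau forms compose exactly, and the modulus does not grow.

**Lemma 2.2.** *Let $\psi_1,\dots,\psi_\tau$ be Moreau forms of consecutive layers, with modulus $\theta<1$. For each $e=(x_0,\lambda_\tau)$, the system*
$$
x_t=\nabla_\lambda\psi_t(x_{t-1},\lambda_t),\qquad\lambda_t=\nabla_x\psi_{t+1}(x_t,\lambda_{t+1}),\qquad1\le t<\tau, \tag{5}
$$
*has a unique solution $z(e)=(x_t,\lambda_t)_{1\le t<\tau}$. The right-hand side of (5) is a $\theta$-contraction in $z$, and $z(\cdot)$ is $(1-\theta)^{-1/2}$-Lipschitz. The function*
$$
\psi(e)=\sum_{t=1}^\tau\psi_t(x_{t-1},\lambda_t)-\sum_{t=1}^{\tau-1}\lambda_t^\top x_t,\qquad\text{evaluated at } z(e), \tag{6}
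$$
*is a Moreau form of the composition with modulus $\theta$. Moreover $\nabla_x\psi(e)=\nabla_x\psi_1(x_0,\lambda_1)$.*

*Proof.* The terms of $\Psi(e,z)=\sum_t\psi_t(x_{t-1},\lambda_t)$ have disjoint variables, so $\Psi$ is $\theta$-smooth. System (5) reads $z=J\nabla_z\Psi(e,z)$, where the isometry $J$ exchanges $x_t$ and $\lambda_t$. This proves contraction and uniqueness.

Put $g(e)=\nabla_e\Psi(e,z(e))$. For any two values of $e$,
$$
\|\Delta g\|^2+\|\Delta z\|^2\le\theta^2\big(\|\Delta e\|^2+\|\Delta z\|^2\big).
$$
Hence $\|\Delta g\|\le\theta\|\Delta e\|$ and $\|\Delta z\|\le(1-\theta)^{-1/2}\|\Delta e\|$.

The expression in (6) is $2$-smooth in $(e,z)$ and stationary in $z$ at $z(e)$. It follows that $\psi(e+\Delta e)=\psi(e)+g(e)^\top\Delta e+O(\|\Delta e\|^2)$, so $\nabla\psi=g$.

When $\lambda_\tau=0$, the true states together with $\lambda_t=0$ solve (5), because $\nabla_x\psi_t(\cdot,0)=0$. Thus $\psi(x_0,0)=0$, and $\nabla_\lambda\psi(x_0,0)$ is the output of the composition. ∎

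Unlike back-propagation, system (5) makes the states depend on the adjoint variables. This is why it is solved by repeated sweeps.

### 2.3 Computational Complexity

*Proof of Theorem 1.3.* Set $\theta=(1+\nu)^{-1/(4\tau)}$ and $\gamma=2\delta\theta^{2\tau}$. Let $\varphi_t^\circ(x)=s_t\varphi_t(x/s_t)$ with $s_t=\theta^{2(t-1)}$. A call $(u,\lambda,\kappa)$ to $\varphi_t^\circ$ amounts to the call $(u/s_t,\lambda/s_t,\kappa)$ to $\varphi_t$.

The layers $\theta^2\varphi_t^\circ$ compose to $\theta^{2\tau}f$. Multiplying the forms of Lemma 2.1 by $\theta$ gives forms $\psi_t$ of these layers with modulus $\theta$. With $\psi$ from Lemma 2.2, define
$$
G(x_0)=\theta^{-2\tau}\psi(x_0,\gamma)/\gamma .
$$
By (3), $|G-f|\le\theta^{-2\tau}\gamma/2=\delta$. The smoothness of $G$ is at most $\theta^{-2\tau}/\gamma=(1+\nu)/(2\delta)$.

Let $E=\gamma/\sqrt{1-\theta}$ and $\zeta=\varepsilon\gamma(1-\theta)/(8\sqrt\tau)$. The method is the following, with every $\nabla\psi_t$ computed within $\zeta$.

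1. Set $z$ to the true rescaled states with zero adjoints, and set $\lambda_\tau=\gamma$.
2. Repeat $\lceil(1-\theta)^{-1}\log(8E/(\varepsilon\gamma))\rceil$ times: in one sweep, replace $z$ by the right-hand side of (5).
3. Output $\theta^{-2\tau}\nabla_x\psi_1(x_0,\lambda_1)/\gamma$.

The initial point is $z(x_0,0)$, which lies within $E$ of $z(x_0,\gamma)$. After $i$ sweeps the error is at most $\theta^iE+\sqrt\tau\zeta/(1-\theta)$. At the end it is at most $\varepsilon\gamma/4$.

Since $\theta^{-2\tau}\le\sqrt2$, the output is within $\varepsilon$ of $\nabla G(x_0)$. Also $\|\nabla G\|\le\sqrt2$, so $B=3$ suffices. All iterates stay within $3E$ of the initial point, so Lemma 2.1 gives $r\le12E\theta^{-2\tau}$. The bounds on $N$, $Q$ and $r$ follow from $1-\theta=\Theta(\nu/\tau)$. ∎

## 3 Lower Bound

We build a path along which $f$ increases by $4\delta$ in exponentially small steps. Each step moves one input coordinate. During that step, the signal from this coordinate must cross a block of layers, called a *lock*, in which it has the value zero. We show that $N$ passes cannot trace a zero signal back through a lock. The method therefore cannot tell the moving coordinate from many identical decoys.

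Throughout the section,
$$
n=(2N+1)R,\qquad\beta=2^{-1/(3nk)},\qquad\rho=\beta^{3n}\sqrt{\frac R{R+1}},\qquad\omega=(1+1/R)^{-k/2}.
$$
Thus $\rho^k=\omega/2$. For $j\in[k]$, let $\alpha_j=4\delta(2\rho)^{j-1-k}$. Then $\alpha_{j+1}=2\rho\alpha_j$ and $\rho\alpha_k=2\delta$.

### 3.1 A Counter

The counter has inputs $s=(s_1,\dots,s_k)$. It starts from $c_1=\alpha_1$, and at level $j$ it computes
$$
z_j=\frac{|s_j+c_j|-|s_j-c_j|}2,\qquad y_j=\rho z_j,\qquad c_{j+1}=y_j+\rho\alpha_j . \tag{7}
$$
Its output is $y_k$. By induction $c_j\in[0,\alpha_j]$, and $z_j$ is the projection of $s_j$ onto $[-c_j,c_j]$. The following path is a continuous version of the reflected Gray code.

**Lemma 3.1.** *There is a path $\Gamma$ in $\mathbb R^k$ with $k2^k$ steps and the following properties.*

1. *The output $y_k$ is $-2\delta$ at the first point and $2\delta$ at the last.*
2. *Each step changes one input $s_j$, and $z_j=0$ at one of its endpoints.*
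3. *Each step has length at most $\alpha_1$. The total length is at most $8\delta k/\omega$.*
4. *At each point of $\Gamma$, every nonzero $z_j$ satisfies $|z_j|\ge4\delta2^{-k}$.*

*Proof.* We construct paths $\Gamma_j$ in the inputs $s_1,\dots,s_j$, along which $z_j$ goes from $-\alpha_j$ to $\alpha_j$. Let $\Gamma_1=(-\alpha_1,0,\alpha_1)$. The path $\Gamma_j$ has three parts.

- Hold $s_j=-\alpha_j$ and run $\Gamma_{j-1}$ backward. Then $c_j$ goes from $\alpha_j$ to $0$, and $z_j=-c_j$.
- Move $s_j$ to $\alpha_j$ in $2^j$ equal steps. Here $c_j=0$, so $z_j=0$.
- Hold $s_j=\alpha_j$ and run $\Gamma_{j-1}$ forward. Then $z_j=c_j$ goes from $0$ to $\alpha_j$.

Take $\Gamma=\Gamma_k$. Properties 1 and 2 hold by construction.

Each input $s_j$ makes $2^k$ steps, of length $2^{1-j}\alpha_j=\alpha_1\rho^{j-1}\le\alpha_1$. The total length is at most $k2^k\alpha_1=8\delta k/\omega$.

Finally, induction shows that $z_j$ is always an integer multiple of $2^{1-j}\alpha_j$, which is at least $4\delta2^{-k}$. ∎

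### 3.2 The Hard Programs

**Copies.** The program runs many copies of the counter, indexed by $I=\{0\}\cup(\Gamma\times[M])$. The integer $M$ is chosen in Section 3.4. The program outputs the value $y_k$ of copy $0$.

A *labeling* is a bijection $a:I\to[|I|]$. A quantity is *stored under* $a$ if its value for copy $i$ occupies coordinate $a(i)$ of its block.

For $s\in\Gamma$, let $x(s)$ be the input that gives $s$ to copy $0$ and gives $s'$ to every copy $(s',\cdot)$. The next paragraphs specify the labelings under which these inputs are stored. At $x(s)$, copy $0$ has $M$ decoys with identical values.

**Dead zone.** Put $\eta=(1-\beta)\delta2^{-k}/\sqrt R$ and
$$
\sigma(u)=\operatorname{sign}(u)\min\{\beta|u|,\ (|u|-\eta)_+\}.
$$
This activation is $1$-Lipschitz and vanishes on $[-\eta,\eta]$. It equals $\beta u$ when $u=0$ or $|u|\ge\delta2^{-k}/\sqrt R$.

**Random choices.** Each level uses labelings $a_t$ for $1-R\le t\le n$ and $b_t$ for $t\in[n]$, with the identifications
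$$
a_{1-R}=\dots=a_0,\qquad a_{n-R+1}=\dots=a_n .
$$
The labeling $a_n$ of one level is the labeling $a_0$ of the next. Apart from these identifications, all labelings are independent and uniform. Each level also uses independent uniform positions $\pi_t(i)\in[M]$, for $t\in[n]$ and $i\in I$. The input $s_j$ is stored under the labeling $a_0$ of level $j$.

**The lock.** Level $j$ implements the multiplication $y_j=\rho z_j$ as follows. The inputs of later levels are copied unchanged throughout.

An *entry layer* computes $z_j$ by (7). For each copy it outputs one *marker* $m$ and $R$ *slots*,
$$
(m,v_1,\dots,v_R)=(|z_j|,z_j,\dots,z_j)/\sqrt{R+1},
$$
all stored under $a_0$.

Then come $n$ gates. Gate $t$ acts on the marker and on the slot $v$ whose index is congruent to $t$ modulo $R$. It has four layers, in the order below. Each of the first three begins by applying $\sigma$ to all markers and slots.

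- $X_t$ moves the markers from the labeling $a_{t-1}$ to the labeling $b_t$.
- $Y_t$ moves the slot $v$ from the labeling $a_{t-R}$ to the labeling $b_t$.
- $Z_t$ moves the pair $(m,v)$ of copy $i$ from coordinate $b_t(i)$ to the cell $(a_t(i),\pi_t(i))$ of an $|I|\times M$ array of pairs. All other cells are zero.
- $P_t$ pools each row $(m_l,v_l)_{l\in[M]}$ of the array. It computes $p_\pm=\max_l(m_l\pm v_l)$ and outputs $m=(p_++p_-)/2$ and $v=(p_+-p_-)/2$.

After gate $t$, the marker and this slot are stored under $a_t$. After gate $n$, all slots are stored under $a_n$. An *exit layer* outputs $(v_1+\dots+v_R)/\sqrt R$ for each copy. After level $k$, a last layer selects the coordinate of copy $0$.

**Lemma 3.2.** *All layers are $1$-Lipschitz, and there are at most $14kNR$ of them. At the inputs $x(s)$, each copy computes (7).*

*Proof.* For the entry layer, $|\Delta z_j|\le\max\{|\Delta s_j|,|\Delta c_j|\}$. For a row of $P_t$, the squared change of the output is
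$$
\frac{\Delta p_+^2+\Delta p_-^2}2\le\frac12\sum_l\big[(\Delta m_l+\Delta v_l)^2+(\Delta m_l-\Delta v_l)^2\big]=\sum_l(\Delta m_l^2+\Delta v_l^2).
$$
The other layers are composed of $\sigma$ and linear maps of norm one. The number of layers is $k(4n+2)+1\le14kNR$.

We prove the last claim by induction over the layers. By Lemma 3.1(4) and $\beta^{3n}\ge1/2$, every nonzero marker or slot has magnitude at least $2\delta2^{-k}/\sqrt{R+1}\ge\delta2^{-k}/\sqrt R$. So $\sigma$ acts as multiplication by $\beta$, and the relation $m=|v|$ is preserved. Since $m\pm v\ge0$, pooling with zeros returns $(m,v)$. The exit layer therefore outputs $\beta^{3n}\sqrt{R/(R+1)}\,z_j=\rho z_j$. ∎

We append identity layers to reach depth exactly $\tau$.

### 3.3 What $N$ Passes Reveal

**Lemma 3.3.** *Let $s\in\Gamma$ and let $j$ be a level with $z_j=0$ at $s$. Let $\iota$ be the input coordinate that holds $s_j$ for copy $0$. Put $q=\lceil8Qr^2/\eta^2\rceil$ and suppose $M>q$. On the input $x(s)$, every $N$-pass method with budget $(Q,r,B)$ satisfies*
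$$
\mathbb E|g_\iota|\le B\Big(\frac q{M-q}+\frac1{\sqrt{M-q}}\Big).
$$
*The expectation is over the program and the randomness of the method.*

*Proof.* We may fix the randomness of the method. Let $C$ consist of copy $0$ and its $M$ decoys. All markers and slots of these copies vanish at level $j$. Below, $a_t$, $b_t$ and $\pi_t$ refer to level $j$.

*Step 1: free information.* We give the method the following.

- All labels and positions of the copies outside $C$.
- The labeling $a_n$, and all random choices of later levels.
- The labelings and position maps of earlier levels, each composed with $a_0^{-1}$.

This determines every layer except the layers $X_t,Y_t,Z_t$ of level $j$. It also determines $x(s)$ and all the states, because the copies in $C$ carry identical values, which are zero inside this lock.

Condition on this information. The restrictions to $C$ of $a_0,\dots,a_{n-R},b_1,\dots,b_n$ are then independent uniform bijections onto known sets. The positions $\pi_t(i)$, for $i\in C$, remain independent and uniform.

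*Step 2: a call amounts to a few lookups.* On markers and slots, each unknown layer applies $\sigma$ and sends each input coordinate $l$ to an output coordinate $\Pi(l)$, where $\Pi$ is injective. Problem (2) separates into the scalar problems
$$
\min_{y_l}\ \lambda_{\Pi(l)}\sigma(y_l)+\frac12(y_l-u_l)^2+\frac\kappa2(\sigma(y_l)-\sigma(u_l))^2 .
$$
Suppose that $|u_l|\le\eta/2$ and $|\lambda_{\Pi(l)}|\le\eta/2$. Then $\sigma$ vanishes near $u_l$. With $h=|y_l-u_l|$, we have $|\sigma(y_l)|\le(h-\eta/2)_+$. For $h\le\eta/2$ the objective equals $h^2/2$. For $h>\eta/2$ it is at least
$$
-\frac\eta2\Big(h-\frac\eta2\Big)+\frac{h^2}2-\frac12\Big(h-\frac\eta2\Big)^2=\frac{\eta^2}8>0 .
$$
So $y_l=u_l$ is the unique minimizer, and the answer does not depend on where $l$ is sent.

Apart from the free information, the answer is therefore determined by two kinds of lookups among the coordinates of $C$.

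- A *forward lookup* finds $\Pi(l)$, for each $l$ with $|u_l|>\eta/2$.
- A *backward lookup* finds the preimage of $l'$, if any, for each $l'$ with $|\lambda_{l'}|>\eta/2$.

The true state vanishes on these coordinates. Hence a call needs at most $4r^2/\eta^2$ lookups of each kind. The whole run needs at most $q$ lookups.

*Step 3: simulating the lookups.* We maintain a set $\mathcal K$ of labelings under which the label of copy $0$ has been disclosed. Initially $\mathcal K=\{a_n\}$. Lookups on blocks that the layer does not move are trivial. Any other lookup starts from a label under some labeling.

If this label belongs to a copy $i\ne0$, we *expose* that copy: we disclose its index and all its labels and positions.

If the label belongs to copy $0$ and its labeling is outside $\mathcal K$, we declare an *accident*.

Otherwise we answer the lookup, which may enlarge $\mathcal K$ along one of the links
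$$
X_t:\ a_{t-1}\leftrightarrow b_t,\qquad Y_t:\ a_{t-R}\leftrightarrow b_t,\qquad Z_t:\ b_t\to a_t . \tag{8}
$$
One case needs care. It is a backward lookup at $Z_t$ in the row of copy $0$, when $a_t\in\mathcal K$ and $b_t\notin\mathcal K$. If it names the cell $\pi_t(0)$, we declare an accident. If not, we answer that the cell has no preimage. The position $\pi_t(0)$ is disclosed only once $b_t\in\mathcal K$.

Condition on any history without an accident. Under each labeling outside $\mathcal K$, the label of copy $0$ is uniform among the labels of the unexposed copies of $C$. An undisclosed $\pi_t(0)$ is uniform among the cells not yet tried. Each of these sets has at least $M-q$ elements. So the probability of an accident during the run is at most $q/(M-q)$.

*Step 4: one sweep gains fewer than $R$ gates.* For $1\le\ell\le n-R+1$, let
$$
\mathcal K_\ell=\{a_t:t\ge\ell\}\cup\{b_t:t>\ell\}.
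$$
Suppose that $\mathcal K\subseteq\mathcal K_\ell$ at the start of a sweep, with $\ell\ge R$, and put $\ell'=\ell-R+1$. We claim that, barring an accident, $\mathcal K\subseteq\mathcal K_{\ell'}$ at its end.

The only links in (8) that leave $\mathcal K_{\ell'}$ are the links $b_t\to a_{t-R}$ at layers $Y_t$ with $t\le\ell$. Consider the first use of such a link. Since $b_t\notin\mathcal K_\ell$, it entered $\mathcal K$ during this sweep. It did not enter at $Y_t$, because $a_{t-R}\notin\mathcal K_{\ell'}$. So it entered at $X_t$. As $X_t$ precedes $Y_t$, the sweep is ascending.

An ascending sweep visits the gates $t\le\ell$ before any later gate. Their links start from $a_{t-1}$, $a_{t-R}$ or $b_t$, and none of these lies in $\mathcal K_\ell$. So these gates add nothing to $\mathcal K$. This contradiction proves the claim.

*Step 5: conclusion.* Initially we can take $\ell=n-R+1=2NR+1$. After $2N$ sweeps without an accident, $\mathcal K\subseteq\mathcal K_{2N+1}$, so $a_0\notin\mathcal K$.

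Given such a history, $g$ is fixed and $\iota$ is uniform on at least $M-q$ coordinates. The Cauchy–Schwarz inequality bounds the conditional expectation of $|g_\iota|$ by $B/\sqrt{M-q}$. After an accident we use $|g_\iota|\le B$. ∎

### 3.4 Proof of Theorem 1.2

Take
$$
M=q+\big\lceil32kBq/\omega+(32kB/\omega)^2\big\rceil+1 .
$$
The bound of Lemma 3.3 is then at most $\omega/(16k)$. The width is $O(k2^kM(M+R+k))$. It is polynomial in the stated quantities, because $1/\omega\le2^k$ and $1-\beta=\Omega(1/\tau)$.

For each program in the family, let $G$ be the function provided by Definition 1.1. Consider a step of $\Gamma$, of length $h$, that changes $s_j$. Let $s$ be an endpoint at which $z_j=0$, and let $s'$ be the other endpoint. The inputs $x(s)$ and $x(s')$ differ only in coordinate $\iota$. Therefore
$$
|G(x(s'))-G(x(s))|\le h\,|\partial_\iota G(x(s))|+Lh^2/2 .
$$
By Definition 1.1 and Lemma 3.3, the average of $|\partial_\iota G(x(s))|$ over the programs is at most $\varepsilon+\omega/(16k)\le\omega/(8k)$.

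Along the path, $f$ increases by $4\delta$. Hence $G$ increases by at least $2\delta$, for every program. Summing over the steps, averaging over the programs and using Lemma 3.1(3) gives
$$
2\delta\le\frac{8\delta k}\omega\Big(\frac\omega{8k}+\frac{L\alpha_1}2\Big)=\delta+\frac{4\delta kL\alpha_1}\omega .
$$
Since $\alpha_1=8\delta2^{-k}/\omega$, we conclude that
$$
L\delta\ge\frac{2^k\omega^2}{32k}=\frac1{32k}\Big(\frac{2R}{R+1}\Big)^k. \qquad∎
$$

## 4 Related Algorithms

**Methods covered.** The backward passes of Roulet and Harchaoui (2020), with Moreau or augmented Moreau gradients, are one-pass methods as long as their calls and outputs respect the budget. This holds whether their subproblems are solved exactly or by a first-order subroutine. It also holds for target propagation by regularized inversion, which they express through the same oracles.

By Theorem 1.2, no choice of scaling parameters within a given budget makes the output of these methods the gradient of a $\delta$-approximation with smoothness $2^{o(\tau)}/\delta$ on all programs. Randomized smoothing also uses one pass. Its smoothness $O(\sqrt d/\delta)$ is consistent with the theorem, because the width of the hard programs grows with $2^k$.

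**Scope.** Theorem 1.2 is an oracle bound on the number of changes of direction through the program. It does not apply to algorithms that read the weights inside a layer. It also does not bound the total work of a method that changes direction freely.

Theorem 1.3 smooths $f$ uniformly. It does not compute the Moreau envelope of $f$ itself, and it makes no claim that stationary points of $G$ are stationary for $f$.

Two questions remain open. One is whether $\tilde O(\tau)$ layer visits, in an arbitrary order, suffice at constant accuracy. The other is whether the exponential rate in Corollary 1.4(2) is attained when $N\ll\tau$.

## Appendix A Helper Lemma

The following elementary fact shows that the constant $1/2$ in Theorem 1.3 is optimal.

**Lemma A.1.** *Let $f(x)=\operatorname{dist}(x,8\delta\mathbb Z)$ on $\mathbb R$. If $G$ is $L$-smooth and $|G-f|\le\delta$, then $L\delta\ge1/2$.*

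*Proof.* Integrate over $[2\delta,2\delta+4\delta m]$, for a positive integer $m$. This interval splits into $m+1$ pieces on which $f'=\pm1$. On each piece, $\int G'f'$ is at least the length of the piece minus $2\delta$.

The function $f-2\delta$ vanishes at both ends of the interval, and its mean absolute value is $\delta$. Integration by parts gives
$$
4\delta m-2\delta(m+1)\le\int G'f'=-\int G''\,(f-2\delta)\le4L\delta^2m .
$$
Divide by $m$ and let $m\to\infty$. ∎
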